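\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HN}{\mathcal{H}_{N}}
\newcommand{\Rk}{\mathcal{R}_{N,k}}
\newcommand{\Hk}{\mathcal{H}_{N,k}}
\newcommand{\Hn}{\mathcal{H}^{n}_{N,k}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{An elementary convergence proof for the alternating projection method\\
in complex frequency estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Andersson, Carlsson and Ivert is revisited. It says that near a
generic Hankel matrix of rank $k$, alternating projections between matrices of
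rank $k$ and Hankel matrices converge linearly to an almost optimal sum of $k$
exponentials. We derive it from two elementary matrix inequalities and a
telescoping sum. The argument uses neither tangent spaces nor smoothness of the
projections. It covers weighted norms and identifies the exceptional set exactly.
\end{abstract}

\section{Introduction}
This paper concerns the approximation of a sequence $f$ by a sum of $k$ complex
exponentials. The Hankel matrix of such a sum has rank at most $k$. Cadzow's
method \cite{cadzow} therefore starts from the Hankel matrix of $f$, truncates
its singular value decomposition, averages along anti-diagonals, and repeats.
Andersson, Carlsson and Ivert \cite[Theorem 7]{ACI} proved that if $f$ is near a
generic sum of $k$ exponentials, then the iterates converge to another such sum
$f_\infty$. Moreover, the distance from $f_\infty$ to the best approximation
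$f_{opt}$ is only a small fraction of the distance from $f$ to $f_{opt}$. Our
purpose is to give a short and self-contained proof of this theorem.

The proof in \cite{ACI} has two parts. One is the general theorem of Andersson
and Carlsson \cite{AC} on manifolds that meet non-tangentially (or cleanly). It
is obtained by comparing the projections onto two manifolds, and onto their
intersection, with projections onto tangent spaces. The other is a genericity
argument showing that the tangential points form a thin set. Newer treatments of
the first part are given by Chen, He and Huang \cite{CHH} and by Zheng and Chen
\cite{ZC}, who differentiate the iteration and split it into tangential and
normal components. They obtain more, in particular that the limit depends
smoothly on the starting point. They rely, however, on the smoothness of nearest
point maps, and clean intersection is a hypothesis that remains to be verified.
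The differential geometry of sequences of fixed rank is studied in \cite{ZG}.

For convergence alone there is a lighter route. It rests on an error bound,
saying that a point near both sets is proportionally near their intersection;
see Bauschke and Borwein \cite{BB} for convex sets and Hesse and Luke \cite{HL}
for nonconvex ones. An observation of this type underlies the analysis of
Cadzow's method for $k=1$ by Knirsch, Petz and Plonka \cite{KPP}. Summing the
step lengths then shows that the limit is optimal up to a constant factor,
cf.\ \cite{budzinskiy} for transversal intersections. This is weaker than the
estimate in \cite{ACI}.

We show that the lighter route leads to the full theorem. The error bound is
proved directly, one anti-diagonal at a time, and this replaces the verification
of non-tangentiality. To locate the limit we imitate the familiar argument for
two subspaces, the case of von Neumann's theorem \cite{vN}. There each step is
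orthogonal to the intersection, hence so is the sum of all steps, and hence the
limit is the closest point. In our case the steps are orthogonal to the
intersection up to errors of third order. This follows from the Eckart--Young
theorem, applied on both sides of the truncated matrix.

\section{Preliminaries}
Section \ref{s:EY} fixes the norm and recalls the projection onto matrices of
low rank. Section \ref{s:hankel} contains two classical facts on Hankel matrices,
with proofs.

\subsection{Weighted norms and the Eckart--Young theorem}\label{s:EY}
Fix integers $1\le k<N$ and positive weights $w(0),\dots,w(N-1)$. We equip the
complex $N\times N$ matrices, indexed from $0$, with the real inner product
\[
\langle B,C\rangle=\operatorname{Re}\sum_{i,j}w(i)w(j)B(i,j)\overline{C(i,j)}.
\]
All norms and distances refer to it. With $D=\diag(\sqrt w)$, the norm $\|B\|$
is the Frobenius norm of $DBD$, and a singular value decomposition of $DBD$ gives
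\begin{equation}\label{svd}
B=\sum_{m=1}^N\sigma_m(B)\,D^{-1}v_mu_m^*D^{-1},\qquad
\sigma_1(B)\ge\dots\ge\sigma_N(B)\ge0,
\end{equation}
where $(u_m)$ and $(v_m)$ are orthonormal bases of $\C^N$. The sum of the first
$k$ terms is called a \emph{truncation} of $B$.

Let $\Rk$ be the closed set of matrices of rank at most $k$. Since
$B\mapsto DBD$ preserves rank, two standard facts \cite{EY,HJ} carry over from
the Frobenius norm. Any truncation of $B$ is a closest point to $B$ in $\Rk$,
and the closest point is unique if $\sigma_k(B)>\sigma_{k+1}(B)$ (Eckart--Young).
Also, $|\sigma_m(B)-\sigma_m(C)|\le\|B-C\|$ for all $m$ (Weyl).

The \emph{corner} $C_\square$ of a matrix $C$ is its upper left $k\times k$
block. If $C\in\Rk$ has an invertible corner, then every column is a combination
of the first $k$ columns, with coefficients determined by the first $k$ rows.
Thus
\begin{equation}\label{cross}
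C(i,j)=\sum_{a,b=0}^{k-1}C(i,a)\,(C_\square)^{-1}(a,b)\,C(b,j).
\end{equation}

\subsection{Hankel matrices and recursions}\label{s:hankel}
A sequence $f=(f(l))_{l=0}^{2N-2}$ has the Hankel matrix $Hf(i,j)=f(i+j)$. These
matrices form a linear space $\HN$, and we put $\Hk=\HN\cap\Rk$. We say that a
polynomial $Q(x)=\sum_{l=0}^k\lambda_lx^l$ \emph{annihilates} $f$ if
\begin{equation}\label{rec}
\sum_{l=0}^k\lambda_lf(j+l)=0,\qquad 0\le j\le 2N-2-k.
\end{equation}
If $\lambda_k=1$, then $f(0),\dots,f(k-1)$ can be chosen freely and determine
the rest of $f$. In this case $Hf\in\Hk$, since every column after the first $k$
is a combination of earlier ones.

The first fact is Prony's construction. Let $X=Hg$ be any Hankel matrix with an
invertible corner. The first $k$ equations in \eqref{rec}, with $f=g$ and
$\lambda_k=1$, have a unique solution $\lambda_0,\dots,\lambda_{k-1}$. Running
the recursion from $g(0),\dots,g(k-1)$ gives a sequence $h$ such that
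\begin{equation}\label{prony}
Hh\in\Hk\quad\text{and}\quad h(l)=g(l)\ \text{ for }0\le l\le 2k-1.
\end{equation}
We call $Hh$ the \emph{Prony completion} of $X$. Its entries are polynomials in
the entries of $X$ and $(X_\square)^{-1}$.

The second fact, cf.\ \cite{HR}, is only needed to describe the exceptional set.

\begin{lemma}\label{l:rec}
If $Hf\in\Hk$, then $f$ is annihilated by a nonzero polynomial of degree at
most $k$.
\end{lemma}
\begin{proof}
Let $G_m$ be the matrix $(f(i+j))$ with $2N-m$ rows and $m$ columns, so that
$G_N=Hf$. If $u\in\ker G_m$, then $(u,0)$ and $(0,u)$ lie in $\ker G_{m+1}$.
Suppose that $m\ge N$ and that $G_m$ has rank at most $k$. Its kernel is then
nontrivial, and we pick $u$ in it with the last nonzero entry as late as
possible. The vector $(0,u)$ is not of the form $(v,0)$ with $v\in\ker G_m$.
Hence $\dim\ker G_{m+1}>\dim\ker G_m$, and $G_{m+1}$ also has rank at most $k$.
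By induction the $k+1$ rows of $G_{2N-1-k}$ are dependent, which is \eqref{rec}.
\end{proof}

\section{Properties of low rank Hankel matrices}
We first describe the points at which the theorem holds, and then prove the two
inequalities from which it follows.

\subsection{Sums of exponentials}
\begin{definition}
$\Hn$ is the set of matrices $Hf$ with
\begin{equation}\label{exp}
f(l)=\sum_{p=1}^kb_pz_p^l,
\end{equation}
where the nodes $z_p=e^{\zeta_p}\in\C\setminus\{0\}$ are distinct and all
$b_p\ne0$.
\end{definition}

As in \cite{ACI}, a subset of $\Hk$ is called \emph{thin} if it can be covered
by finitely many manifolds of dimension less than that of $\Hn$.

\begin{proposition}\label{p:nice}
The matrices in $\Hn$ have invertible corners. They form a relatively open
subset of $\Hk$ and a manifold of real dimension $4k$. The set
$\Hk\setminus\Hn$ is thin.
\end{proposition}
\begin{proof}
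Consider the relatively open part of $\Hk$ where the corner is invertible. There
the first $k$ equations in \eqref{rec} force $\lambda_k\neq0$ for the polynomial
$Q$ of Lemma \ref{l:rec}. With $\lambda_k=1$, they determine $Q$ as a smooth
function of $f$. So $f(0),\dots,f(k-1),\lambda_0,\dots,\lambda_{k-1}$ are
coordinates on this part, ranging over an open subset of $\C^{2k}$.

For distinct $z_p$, the sequences annihilated by $\prod_p(x-z_p)$ are the sums
\eqref{exp} with arbitrary $b_p$. The corner is then $V\diag(b)V^T$, with $V$
the Vandermonde matrix of the nodes, and it is invertible exactly when all
$b_p\ne0$. Hence $\Hn$ consists of the matrices in $\Hk$ for which the corner is
invertible and the roots of $Q$ are simple and nonzero. (This is how it is
defined in \cite{ACI}.) These conditions are open, which proves all claims but
the last.

Let $Hf\in\Hk\setminus\Hn$. Then $f$ is annihilated by a monic polynomial, of
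some degree $\nu\le k$, with at most $k-1$ distinct nonzero roots. Indeed, if
the polynomial of Lemma \ref{l:rec} has $k$ such roots, then \eqref{exp} holds
with some $b_p=0$, and the factor $x-z_p$ can be dropped. By \eqref{rec}, $f$ is
a polynomial function of these roots, its first $\nu$ entries and its last
$k-\nu$ entries. There are finitely many choices of $\nu$ and of the
multiplicities. So $\Hk\setminus\Hn$ is covered by the images of finitely many
polynomial maps on $\C^{2k-1}=\R^{4k-2}$. Finally, the image of a polynomial map
on $\R^m$ is a finite union of manifolds of dimension at most $m$
\cite[Sections 2.2, 2.8 and 2.9]{BCR}.
\end{proof}

\subsection{Two inequalities}
The first inequality says that the residual of a truncation is almost orthogonal
to $\Rk$. It is a two-sided instance of Federer's inequality for sets of
positive reach \cite[Theorem 4.8]{federer}; see \cite{luke} for the
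corresponding regularity of $\Rk$.

\begin{lemma}\label{l:orth}
Let $Z$ be a truncation of $B$, where $\sigma_k(B)>0$. Then
\[
2\,|\langle B-Z,Y-Z\rangle|\le\frac{\|B-Z\|}{\sigma_k(B)}\,\|Y-Z\|^2
\qquad\text{for all }Y\in\Rk .
\]
\end{lemma}
\begin{proof}
We may assume $B\ne Z$. Let $t=\pm\sigma_k(B)/\|B-Z\|$. The matrix $Z+t(B-Z)$
arises from \eqref{svd} by multiplying the discarded terms by $t$. The sign can
be absorbed in the $v_m$, and $|t|\sigma_{k+1}(B)\le|t|\,\|B-Z\|=\sigma_k(B)$.
So $Z$ is a truncation of this matrix too, and the Eckart--Young theorem gives
\[
\|t(B-Z)\|^2\le\|t(B-Z)-(Y-Z)\|^2 .
\]
That is, $2t\langle B-Z,Y-Z\rangle\le\|Y-Z\|^2$ for both signs of $t$.
\end{proof}

The second inequality is the error bound. On each anti-diagonal after the first
$2k$, the rank condition controls one entry, and the Hankel condition controls
the others.

\begin{lemma}\label{l:bound}
Let $A\in\Hk$ have an invertible corner. Then there is a $\kappa>0$ such that
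\begin{equation}\label{bound}
\dist(B,\HN)+\dist(B,\Rk)\ge\kappa\,\dist(B,\Hk)
\end{equation}
for all $B$ in a neighborhood of $A$.
\end{lemma}
\begin{proof}
Let $X\in\HN$ and $Z\in\Rk$ be closest points to $B$. Both are within $2\|B-A\|$
of $A$. For $B$ near $A$, their corners therefore lie in a fixed closed ball
around $A_\square$ consisting of invertible matrices. Let $Y\in\Hk$ be the Prony
completion of $X$. It has the same corner as $X$, and it is bounded
independently of $B$. Thus $Y$ and $Z$ lie in a fixed compact convex set of
matrices with invertible corners. On this set the right hand side of
\eqref{cross} has bounded derivatives. Put
\[
\delta=\max_{a,b}|(Z-X)(a,b)|,\qquad e_m=\max_{a+b\le m}|(Z-Y)(a,b)| .
\]
By \eqref{prony} we have $e_{2k-1}\le\delta$.

For $2k\le m\le 2N-2$, choose a position $(i,j)$ with $i+j=m$ and $i,j\ge k$.
Both $Y$ and $Z$ satisfy \eqref{cross}, whose right hand side then involves only
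entries with index sum less than $m$. Hence $|(Z-Y)(i,j)|\le Le_{m-1}$, with
$L\ge1$ independent of $B$. Since $Z-Y=(Z-X)+(X-Y)$ and $X-Y$ is Hankel, the
other entries of $Z-Y$ on this anti-diagonal differ from $(Z-Y)(i,j)$ by at most
$2\delta$. So
\[
e_m\le Le_{m-1}+2\delta .
\]
By induction $e_{2N-2}$ is at most a constant times $\delta$, and thus
$\|Z-Y\|\le L'\|Z-X\|$ with $L'$ independent of $B$. We conclude that
$\|B-Y\|\le(1+L')(\|B-X\|+\|B-Z\|)$.
\end{proof}

For such $A$ we define the \emph{angle} $\theta(A)\in(0,\pi/2]$ as follows:
$\sin\theta(A)$ is the supremum of those $\kappa\le1$ for which \eqref{bound}
holds at all $B\in\HN\cup\Rk$ sufficiently near $A$. The appendix shows that on
$\Hn$ this is the angle used in \cite{AC,ACI}. The proof below does not depend
on that fact.

\section{Alternating projections}
Let $P_{\Rk}$ denote truncation and $P_{\HN}$ the orthogonal projection onto
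$\HN$. Given $f$, we set $B_0=Hf$ and
\begin{equation}\label{iter}
B_{j+1}=\begin{cases}P_{\Rk}(B_j),& j\text{ even},\\
P_{\HN}(B_j),& j\text{ odd}.\end{cases}
\end{equation}
Let $Hf_{opt}$ be any closest point to $Hf$ in the closed set $\Hk$.

\begin{theorem}[Andersson, Carlsson and Ivert]\label{main}
The following holds for every $A\in\Hn$, and thus for all $A\in\Hk$ outside a
thin set. Let $\epsilon>0$ and $\cos\theta(A)<c<1$. There is an $s>0$ such that,
whenever $\|Hf-A\|\le s$, the sequence \eqref{iter} is uniquely defined and
\begin{itemize}
\item[$(i)$] it converges to a matrix $Hf_\infty\in\Hn$;
\item[$(ii)$] $\|Hf_\infty-Hf_{opt}\|\le\epsilon\,\|Hf-Hf_{opt}\|$;
\item[$(iii)$] $\|Hf_\infty-B_j\|<c^j\,\|Hf-Hf_{opt}\|$ for all $j\ge1$, provided
that $Hf\notin\Hk$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\sigma=\sigma_k(A)/2>0$. Choose $q$ and $\kappa$ with
$0<\kappa<\sin\theta(A)$ and $\sqrt{1-\kappa^2}<q<c$. Let $\U$ be a closed ball
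around $A$, of radius $r<\sigma$ so small that \eqref{bound} holds on
$\U\cap(\HN\cup\Rk)$, that $\U\cap\Hk\subset\Hn$, and that
\begin{equation}\label{radius}
1-\kappa^2\le q^2(1-r/\sigma).
\end{equation}
On $\U$ we have $\sigma_{k+1}<\sigma<\sigma_k$, so truncations are unique there.
Let $K=\sqrt{5/(\sigma(1-q)^3)}$, and take $s>0$ with
\[
s+\frac{s}{1-q}\le r,\qquad K\sqrt s<\min\Big(\epsilon,\ \frac cq-1\Big).
\]
We write $a_j=\|B_j-B_{j+1}\|$ and $d_j=\dist(B_j,\Hk)$, so that
$d_0=\|Hf-Hf_{opt}\|\le s$.

\smallskip\noindent\emph{Convergence.} This step is the usual one,
cf.\ \cite{BB,HL}. Suppose that $B_j\in\U$. It lies in one of the sets $\HN$ and
$\Rk$, and $a_j$ is its distance to the other. Hence
$\kappa d_j\le a_j\le d_j\le r$. Moreover
\begin{equation}\label{step}
2\,|\langle B_j-B_{j+1},Y-B_{j+1}\rangle|\le\frac{a_j}{\sigma}\,\|Y-B_{j+1}\|^2
\qquad\text{for all }Y\in\Hk .
\end{equation}
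For even $j$ this is Lemma \ref{l:orth}, and for odd $j$ the left hand side is
zero. Taking $Y$ closest to $B_j$ and expanding $\|B_j-Y\|^2$, we get
\[
d_j^2\ge a_j^2+(1-a_j/\sigma)\|Y-B_{j+1}\|^2
\ge\kappa^2d_j^2+(1-r/\sigma)d_{j+1}^2 .
\]
So $d_{j+1}\le qd_j$ by \eqref{radius}. If $B_0,\dots,B_j\in\U$, it follows that
$a_i\le d_i\le q^is$ for $i\le j$, whence $\|B_{j+1}-A\|\le s+s/(1-q)\le r$. By
induction the whole sequence stays in $\U$, and
\begin{equation}\label{length}
d_j\le q^jd_0,\qquad \sum_{i\ge j}a_i\le\frac{d_j}{1-q}.
\end{equation}
Hence $B_j$ converges to some $B_\infty=Hf_\infty\in\U\cap\Hk\subset\Hn$, which
is $(i)$.

\smallskip\noindent\emph{Position of the limit.} Fix $j\ge0$, let $Y$ be any
closest point to $B_j$ in $\Hk$, and put $\ell=d_j/(1-q)$. By \eqref{length} we
have $\|B_\infty-B_{i+1}\|\le\ell$ and $\|Y-B_{i+1}\|\le2\ell$ for all $i\ge j$.
We expand the inequality $\|B_j-Y\|^2\le\|B_j-B_\infty\|^2$, write
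$B_j-B_\infty$ as the sum of the steps, and apply \eqref{step} to both $Y$ and
$B_\infty$:
\begin{align*}
\|Y-B_\infty\|^2&\le2\langle B_j-B_\infty,Y-B_\infty\rangle\\
&=\sum_{i\ge j}2\big\langle B_i-B_{i+1},\,(Y-B_{i+1})-(B_\infty-B_{i+1})\big\rangle
\le\sum_{i\ge j}\frac{a_i}{\sigma}\,(4\ell^2+\ell^2)\le\frac{5\ell^3}{\sigma}.
\end{align*}
Thus
\begin{equation}\label{limit}
\|Y-B_\infty\|\le Kd_j^{3/2}\le K\sqrt s\,d_j .
\end{equation}
With $j=0$ and $Y=Hf_{opt}$ this gives $(ii)$. For $j\ge1$ and $d_0>0$ it gives
\[
\|B_\infty-B_j\|\le(1+K\sqrt s)\,d_j<(c/q)\,q^jd_0\le c^jd_0,
\]
which is $(iii)$.
\end{proof}

We add some remarks on the relation to \cite{ACI}. The statement there is
printed with $A\in\HN$, but its proof, in the appendix of that paper, shows that
points of $\Hk$ are meant. Item $(iii)$ appears there directly after the
theorem, without the two provisos. Both are needed, since
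$\|Hf_\infty-B_0\|\ge\|Hf-Hf_{opt}\|$ by definition, and both sides of $(iii)$
vanish if $Hf\in\Hk$.

The exceptional set cannot be made smaller. If $A\in\Hk\setminus\Hn$, then the
sequence starting at $A$ is constant and $(i)$ fails. Note also that
\eqref{limit} contains a quantitative form of $(ii)$, namely
\[
\|Hf_\infty-Hf_{opt}\|\le K\,\|Hf-Hf_{opt}\|^{3/2}.
\]

\section{Conclusions}
The local behavior of Cadzow's method follows from two inequalities. By Lemma
\ref{l:bound}, the length of each step is at least a fixed fraction of the
distance to the low rank Hankel matrices. By Lemma \ref{l:orth}, each step is
almost orthogonal to that set. Applied to a single step, these facts give linear
convergence. Summed over all steps, they show that the limit is almost optimal.

\section{Appendix; the two definitions of the angle agree}
This appendix serves only to compare the rate in $(iii)$ with that of
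\cite{AC,ACI}. Let $A\in\Hn$, and write $\M_1=\Rk$, $\M_2=\HN$ and $\M=\Hk$. By
\eqref{cross} and Proposition \ref{p:nice}, these sets are smooth manifolds near
$A$, of complex dimensions $k(2N-k)$, $2N-1$ and $2k$. Let $T_1$, $T_2$ and $T$
be their tangent spaces at $A$, and let $S_i$ be the unit sphere of the nonzero
space $T_i\cap T^\perp$. The angle $\alpha\in[0,\pi/2]$ of \cite[Section 4]{AC}
is given by $\cos\alpha=\max\{\langle v_1,v_2\rangle:v_1\in S_1,\ v_2\in S_2\}$.
Equivalently,
\[
\sin\alpha=\min_{v\in S_1}\dist(v,T_2)=\min_{v\in S_2}\dist(v,T_1).
\]

\begin{proposition}
$\theta(A)=\alpha$.
\end{proposition}
\begin{proof}
Let $\mathcal N$ be a smooth manifold with tangent space $T_{\mathcal N}$ at
$A$. If $Y_m\in\mathcal N$, $Y_m\to A$, $t_m\to0^+$ and $v_m\to v$, then
\begin{equation}\label{blow}
\dist(Y_m+t_mv_m,\mathcal N)/t_m\to\dist(v,T_{\mathcal N}).
\end{equation}
To see this, flatten $\mathcal N$ onto $T_{\mathcal N}$ by a local
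diffeomorphism $\Phi$ of the ambient space whose derivative at $A$ is the
identity. It changes distances by factors that tend to $1$ at $A$, and
$\Phi(Y_m+t_mv_m)=\Phi(Y_m)+t_mv+o(t_m)$.

Take $v\in S_2$ with $\dist(v,T_1)=\sin\alpha$, and let $B=A+tv\in\M_2$. By
\eqref{blow}, $\dist(B,\M_1)/\dist(B,\M)\to\sin\alpha$ as $t\to0^+$. So
$\theta(A)\le\alpha$.

Conversely, let $C_m\to A$ in $\M_i\setminus\M$, where $i$ is $1$ or $2$. Write
$C_m=Y_m+t_mv_m$, with $Y_m$ a closest point in $\M$ and $t_m=\dist(C_m,\M)$.
Along a subsequence, $v_m$ tends to a unit vector $v$. Applying \eqref{blow} to
$\M$ and to $\M_i$, we get $\dist(v,T)=1$ and $v\in T_i$, that is, $v\in S_i$.
Applying it to $\M_{3-i}$, we see that $\dist(C_m,\M_{3-i})/t_m$ tends along the
subsequence to a limit which is at least $\sin\alpha$. Hence, for
$\kappa<\sin\alpha$, \eqref{bound} cannot fail along a sequence in
$\M_1\cup\M_2$ tending to $A$. So $\theta(A)\ge\alpha$.
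\end{proof}

In particular $\alpha>0$ by Lemma \ref{l:bound}, so every point of $\Hn$ is
non-tangential. This recovers \cite[Theorem 8]{ACI} as a by-product.

\begin{thebibliography}{99}

\bibitem{AC} F.~Andersson and M.~Carlsson.
Alternating projections on non-tangential manifolds.
arXiv:1107.4055; \emph{Constr. Approx.}, 38:489--525, 2013.
(Section numbers refer to the arXiv version.)

\bibitem{ACI} F.~Andersson, M.~Carlsson, and P.-A. Ivert.
A fast alternating projection method for complex frequency estimation.
arXiv:1107.2028, 2011.

\bibitem{BB} H.~H. Bauschke and J.~M. Borwein.
On the convergence of von Neumann's alternating projection algorithm for two sets.
\emph{Set-Valued Anal.}, 1:185--212, 1993.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{budzinskiy} S.~Budzinskiy.
Quasioptimal alternating projections and their use in low-rank approximation of
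matrices and tensors. arXiv:2308.16097, 2023.

\bibitem{cadzow} J.~A. Cadzow.
Signal enhancement -- a composite property mapping algorithm.
\emph{IEEE Trans. Acoust. Speech Signal Process.}, 36(1):49--62, 1988.

\bibitem{CHH} S.~Chen, Y.~He, and W.~Huang.
Retractions by alternating projections. arXiv:2605.17384, 2026.

\bibitem{EY} C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank.
\emph{Psychometrika}, 1(3):211--218, 1936.

\bibitem{federer} H.~Federer.
Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{HR} G.~Heinig and K.~Rost.
\emph{Algebraic Methods for Toeplitz-like Matrices and Operators}.
Birkh\"auser, 1984.

\bibitem{HL} R.~Hesse and D.~R. Luke.
Nonconvex notions of regularity and convergence of fundamental algorithms for
feasibility problems. \emph{SIAM J. Optim.}, 23(4):2397--2419, 2013.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson.
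\emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem{KPP} H.~Knirsch, M.~Petz, and G.~Plonka.
Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm,
and Cadzow's algorithm. arXiv:2004.11099, 2020.

\bibitem{luke} D.~R. Luke.
Prox-regularity of rank constraint sets and implications for algorithms.
\emph{J. Math. Imaging Vision}, 47:231--238, 2013.

\bibitem{vN} J.~von Neumann.
\emph{Functional Operators, Volume II: The Geometry of Orthogonal Spaces}.
Princeton University Press, 1950.

\bibitem{ZC} D.~Zheng and S.~Chen.
Polynomial acceleration of alternating projections: Chebyshev acceleration,
convergence rates, and retractions. arXiv:2610.06150, 2026.

\bibitem{ZG} N.~Zvonarev and N.~Golyandina.
Image space projection for low-rank signal estimation: modified Gauss--Newton
method. arXiv:1803.01419, 2018.

\end{thebibliography}
\end{document}
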